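# Surveyor: Optimal Regret Exponents for Tuning Recurring Cloud Jobs under Moving Prices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best configuration for a recurring cloud job moves when resource prices move. We determine how much this can add to the cost of tuning. We assume that the job is stationary, that its loss is concave and Lipschitz in $k$ prices shown before each run, and that a measured run can be re-priced.

Our reduction, Surveyor, takes any tuner that reaches average regret $\varepsilon$ in $\varepsilon^{-m}$ runs at every fixed price, $m\ge2$, and makes it compete with the best configuration of each round. For fixed $k$, and up to logarithms, it needs $\varepsilon^{-m-k/2}$ runs under arbitrary prices and $\varepsilon^{-m-1+2^{-k}}$ runs when the total price movement is bounded. We find the rate for every amount of movement in between, and prove that no reduction improves these exponents.

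For concave throughput per dollar with at least $k+1$ configuration parameters, the minimax regret under bounded movement is $\tilde\Theta(T^{3/5})$, $\tilde\Theta(T^{7/11})$, $\tilde\Theta(T^{15/23})$ for one, two and three prices. The upper bounds follow from a single instance-dependent guarantee, which is nearly tight in a neighborhood of every value function and for every finite set of prices.

**CCS CONCEPTS:** Computer systems organization → Cloud computing; Theory of computation → Online learning theory.

**KEYWORDS:** Cloud configuration, Time-varying prices, Dynamic regret, Black-box reduction, Macbeath regions

## 1 INTRODUCTION

A production job that runs every day gives its owner many chances to find a cheaper configuration. Systems such as CherryPick [4] exploit this by treating the search as black-box optimization. Accordia [18] added an important feature: spot prices change, although the speed of a configuration does not. Its authors therefore learn speed and price separately, compare each run with the best configuration at that run's prices, and abort unpromising trials. They also observe that spot prices tend to move gradually.

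Their analysis uses a Gaussian-process model and states the same regret bound for fixed and moving prices. That bound already pays for learning the job's speed on the whole configuration space, so it grows exponentially with the number $d$ of parameters. Tuners that scale polynomially in $d$, such as convex bandit algorithms, learn only enough to locate one optimum. This leaves a basic question. If a job can be tuned cheaply at each fixed price, what does it cost to tune it while prices move?

There are three obstacles. A price may never recur, whereas a tuner needs many runs at one price. The set of prices that can share a tuner is unknown, and may be long in some directions and thin in others. Finally, testing the edge of that set can produce very expensive configurations.

We answer the question for stationary jobs whose loss is concave and Lipschitz in the prices. The configuration space and the tuner are arbitrary.

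* **An instance-dependent reduction** (Theorem 4.2). Surveyor multiplies the tuner's cost at accuracy $\varepsilon$ by a covering number $N_\varepsilon$ of the prices that actually occur, and by a constant depending on $k$. It need not know this number.
* **The covering number of a price path** (Theorem 4.4). We bound $N_\varepsilon$ sharply in terms of the total movement $V\ge1$. The bound is $O(\varepsilon^{-k/2})$ in general and $O(\varepsilon^{-(1-2^{-k})})$ for bounded $V$.
* **Matching lower bounds** (Theorems 5.2 and 5.3). The factor $N_\varepsilon$ is necessary near every value function. The resulting exponents are optimal among reductions, for all $k$, $m\ge2$ and $V\ge1$.

Table 1 shows the outcome for a tuner with $\sqrt T$ regret. The earlier bounds in it use weaker assumptions than ours and are optimal under those assumptions. The improvement comes from the structure of prices.

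**Table 1: Exponent of $T$ in the dynamic regret**

| Prices | Source | $k=1$ | $k=2$ | $k=3$ | General $k$ |
|---|---|---|---|---|---|
| Arbitrary | Lipschitz contexts [3] | 2/3 | 3/4 | 4/5 | $(k+1)/(k+2)$ |
| Arbitrary | This paper | 3/5 | 2/3 | 5/7 | $(k+2)/(k+4)$ |
| Bounded movement | Drifting bandits [8, 21] | 2/3 | 2/3 | 2/3 | $2/3$ |
| Bounded movement | This paper | 3/5 | 7/11 | 15/23 | $(2-2^{-k})/(3-2^{-k})$ |

Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents Surveyor and its guarantees, Section 5 proves the lower bounds, and Section 6 applies both to Accordia's objective. Three lemmas are proved in the appendices.

## 2 RELATED WORK

Accordia [18] builds on GP-UCB [20] and its contextual version [17]. We take from it the separation of speed from price, the dynamic benchmark, and the idea of an early abort. Surveyor aborts a tuning session, and lets every individual job finish. Our results do not improve information-gain bounds, which are unaffected by observed prices.

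The ability to re-price an observation is called cross-learning by Balseiro et al. [7]. They obtain regret $\tilde O(\sqrt{KT})$ for $K$ stochastic arms and arbitrary contexts. We are concerned with spaces that are too large to enumerate.

The closest reductions are those of Slivkins [19] and of Akhavan, Lounici, Pontil and Tsybakov [3]. The latter convert an adversarial bandit algorithm with regret $T^{1-1/m}$ into one with regret $T^{1-1/(m+k)}$ for Lipschitz contexts in $\mathbb R^k$. With concavity and cross-learning, we replace $k$ by $k/2$ and need only a stochastic algorithm. Like [19], we refine a cover where contexts arrive, but our geometry has to be learned. Chen and Gallego [11] obtain the exponent $(k+2)/(k+4)$ for scalar actions with a unique, locally quadratic optimum. We make no such assumption.

For unobserved drift $V$, the standard rate is $V^{1/3}T^{2/3}$ [8], and Wei and Luo [21] attain it by a black-box reduction for optimistic learners.

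Our geometric tools come from convex approximation. The order $\varepsilon^{-k/2}$ goes back to Dudley [12], and the stability of Macbeath regions to Ewald, Larman and Rogers [13]. Arya, da Fonseca and Mount [5] and Abdelkader and Mount [1] build hierarchies of these regions for a known body. The case $i=0$ of Theorem 4.4 is essentially their packing bound. Smoothing by a logarithmic Laplace transform and integrating its Hessian determinant follows Klartag [15]; see also [9]. To our knowledge, the bound along paths and the low-regret construction of the hierarchy from bandit feedback are new.

## 3 ANALYTICAL MODEL

Let $B$ be the closed Euclidean unit ball in $\mathbb R^k$. A vector $\pi$ records the rescaled deviations of $k$ prices from their nominal values. Market prices lie in $B$, and losses are defined on $3B$. The symbol $C$ denotes an absolute constant, and constants with a subscript depend only on that subscript.

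### 3.1 Online Selection under Fixed Pricing

Configuration $x$ has an unknown expected loss $\ell(x,\pi)$. A nonempty set $\mathcal A$ of configurations is *admissible*, for example those that meet a deadline. This set may be unknown, but it does not depend on $\pi$. Define the value function and the gap by
$$v(\pi)=\inf_{x\in\mathcal A}\ell(x,\pi),\qquad \Delta(x,\pi)=\ell(x,\pi)-v(\pi).$$
We assume the following throughout. The numerical constants only fix the units.

1. Each $\ell(x,\cdot)$ is concave and 1-Lipschitz on $3B$. Admissible configurations have gaps at most 16.
2. Running $x$ produces a fresh outcome whose law depends only on $x$. From it the learner can compute, for every $\pi$, an estimate $Y(\pi)$ with mean $\ell(x,\pi)$. Its error is sub-Gaussian with variance proxy 4.

Two examples come from [18]. Let $p_\pi(x)>0$ be the known price per unit time, affine in $\pi$. A measured runtime with mean $g(x)$ gives the bill $\ell=g(x)p_\pi(x)$. A measured throughput with mean $f(x)\ge0$ gives
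$$\ell(x,\pi)=-f(x)/p_\pi(x).\tag{1}$$
Both losses are concave in $\pi$.

Fix $\delta\in(0,1/2]$. A *tuner with budget* $n(\cdot)$ is a procedure $\mathrm{Tune}(z,\eta)$, defined for all $z\in2B$ and $\eta\in(0,1]$, which makes $n(\eta)$ runs. With probability at least $1-\delta$, all its configurations are admissible and
$$\sum_{s=1}^{n(\eta)}\Delta(x_s,z)\le\eta\, n(\eta).\tag{2}$$
We require $n$ to be nonincreasing, with $n(\eta)\ge16\eta^{-2}\log(2/\delta)$. A bandit algorithm with high-probability regret $\tilde O(T^{1-1/m})$, $m\ge2$, gives $n(\eta)=\tilde O(\eta^{-m})$.

### 3.2 Online Selection under Time-varying Pricing

In round $t$, an adversary who knows the past reveals $\pi_t\in B$. The learner then runs a configuration $x_t$. The dynamic regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Delta(x_t,\pi_t).$$
The *movement* of the prices is $\sum_{t=2}^T|\pi_t-\pi_{t-1}|$.

**Remark 1.** In [18], prices are revealed one round late. Since $\Delta(x,\cdot)$ is 2-Lipschitz, running our algorithm on forecasts $\bar\pi_t\in B$ adds at most $2\sum_t|\pi_t-\bar\pi_t|$ to its bound for the forecast sequence. With $\bar\pi_1=0$ and $\bar\pi_t=\pi_{t-1}$, Theorem 4.5 therefore holds with an extra $O(V)$ term.

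## 4 DESIGN DETAILS OF SURVEYOR

### 4.1 Insights: Which Prices Can Share a Tuner

The function $v$ is concave and 1-Lipschitz. For $\pi\in2B$, put
$$D(\pi,u)=2v(\pi)-v(\pi+u)-v(\pi-u),\qquad M_\varepsilon(\pi)=\{u\in B: D(\pi,u)\le\varepsilon\}.$$
Apart from the restriction to $B$, this is the projection of a Macbeath region of the set below the graph of $v$. For finite $\Pi\subset B$, let $N_\varepsilon(\Pi)$ be the least number of sets $\pi+\frac12M_\varepsilon(\pi)$, $\pi\in B$, that cover $\Pi$.

Call a sequence $q_1,\dots,q_N\in\Pi$ *$\lambda$-separated* if $q_b\notin q_a+\lambda M_\varepsilon(q_a)$ whenever $a<b$.

**Lemma 4.1.** *Let $0<\varepsilon\le2$, $\pi\in2B$, $M=M_\varepsilon(\pi)$ and $x\in\mathcal A$.*

*(a) $M$ is a symmetric convex body containing $\frac\varepsilon2B$, and $\frac12M_{2\varepsilon}(\pi)\subset M\subset M_{2\varepsilon}(\pi)$.*

*(b) If $u\in M$, then $\Delta(x,\pi+u)\le2\Delta(x,\pi)+\varepsilon$. If $u\in\frac12M$, then also $\Delta(x,\pi)\le2\Delta(x,\pi+u)+\varepsilon$.*

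*(c) Let $\pi+w\in2B$. If $w\in\frac12M$, then $M\subset3M_\varepsilon(\pi+w)$. If $w\in\frac14M$, then also $M_\varepsilon(\pi+w)\subset3M$.*

*(d) A $\lambda$-separated sequence has length at most $(1+3/\lambda)^kN_\varepsilon(\Pi)$. Some $\frac12$-separated sequence has length at least $N_\varepsilon(\Pi)$, and its sets $q_a+\frac1{20}M_\varepsilon(q_a)$ are disjoint.*

Appendix A gives the proof. By the first half of (b), a tuner working at price $\pi$ can serve every market price in $\pi+M$. By the second half, a tuner working at a price well inside that region produces runs that are also cheap at $\pi$. If its runs turn out to be expensive at $\pi$, we can abort it and conclude that its price is not well inside. This lets us measure $M$ at low cost.

### 4.2 The Surveyor Algorithm for Arbitrary Prices

Set
$$\varepsilon_j=2^{1-j},\qquad n_j=n(\varepsilon_j/32),\qquad J=4\cdot577^k,\qquad \Lambda_j=13^kJ\,n_{j+1}.$$

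Surveyor maintains *cells*, each with a level and a center. A finished cell with center $c$ has a symmetric convex *shape* $K'$ and the *territory* $c+\frac14K'$. A cell of level $j\ge1$ also has a parent of level $j-1$. If the parent has shape $K$, the cell's *claim* is $c+\frac1{24}K$. A cell becomes finished by executing Algorithm 2, one run at a time.

**Algorithm 1: Surveyor**

1. Create finished level-0 cells of shape $B$, centered at the points of a $\frac14$-net of $B$.
2. For $t=1,\dots,T$:
   * Choose a finished cell of highest level whose territory contains $\pi_t$. Let its level be $j-1$.
   * If the claim of an unfinished level-$j$ cell contains $\pi_t$, select that cell. Otherwise, create and select a child of the chosen cell, with center $\pi_t$.
   * Make the next run in the survey of the selected cell.

**Algorithm 2: Survey of a level-$j$ cell with center $c$ and parent shape $K$**

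1. Execute $\mathrm{Tune}(c,\varepsilon_j/32)$. Let $\hat v(c)$ be the average of $Y(c)$ over its runs.
2. Take a $\frac1{48}$-net $U$ of $6K$ in the norm of $K$, with $|U|\le577^k$.
3. For each $u\in U\cap B$ and each $z\in\{c+u,c-u\}$, execute the *probe* $\mathrm{Tune}(z,\varepsilon_j/32)$. Abort it as soon as its running sum of $Y(c)-\hat v(c)$ exceeds $2n_j\varepsilon_j$. If it is not aborted, let $\hat v(z)$ be its average of $Y(z)$.
4. Accept $u$ if neither of its probes was aborted and $2\hat v(c)-\hat v(c+u)-\hat v(c-u)\le\frac34\varepsilon_j$.
5. Repeat $\mathrm{Tune}(c,\varepsilon_j/32)$ until the survey has made exactly $\Lambda_j$ runs.
6. Return the shape $K'=\mathrm{conv}\big(\frac16K\cup\{\pm u:u\text{ accepted}\}\big)$.

**Theorem 4.2.** *Let $\Pi=\{\pi_1,\dots,\pi_T\}$. Given a tuner with budget $n(\cdot)$, with probability at least $1-3T\delta$ Surveyor runs only admissible configurations and satisfies, simultaneously for all integers $L\ge1$,*
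$$\mathrm{Reg}_T\le4\varepsilon_LT+C^k\sum_{j=1}^L\varepsilon_j\,N_{\varepsilon_j}(\Pi)\,n(\varepsilon_j/64).\tag{3}$$

*Proof.* First, we fix a good event. Imagine that every call $\mathrm{Tune}(z,\eta)$ is continued to its end, even if it is aborted or cut short. Outcomes do not depend on market prices. Hence, given the history at its start, the call has the law of an uninterrupted call.

Its guarantee (2), including admissibility, fails with probability at most $\delta$. By the sub-Gaussian maximal inequality, the partial sums of its estimation errors at $z$ stay within $\eta n(\eta)$ of zero, except with probability $2e^{-n(\eta)\eta^2/8}\le\delta$. The same holds at the center $c$ of its cell. At most $T$ calls start, so all these statements hold with probability at least $1-3T\delta$. We work on this event.

Secondly, we show by induction that every finished level-$j$ cell satisfies
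$$\tfrac14M_{\varepsilon_j}(c)\subset K'\subset M_{\varepsilon_j}(c).\tag{4}$$
This holds at level 0 because $M_2(c)=B$. For $j\ge1$, write $\varepsilon=\varepsilon_j$, $\eta=\varepsilon/32$, $n=n_j$ and $M=M_\varepsilon(c)$. The center $c$ lies in its parent's territory. So (4) for the parent and Lemma 4.1(a,c) give
$$\tfrac16K\subset M\subset12K.\tag{5}$$

Each estimate $\hat v$ is within $2\eta$ of $v$. The test in Step 4 therefore estimates $D(c,u)$ to within $8\eta=\varepsilon/4$. Thus accepted vectors belong to $M$, and $K'\subset M$.

At every time during a probe,
$$\Big|\sum_s\big(Y_s(c)-\hat v(c)\big)-\sum_s\Delta(x_s,c)\Big|\le3n\eta.\tag{6}$$
Let $u\in U\cap\frac12M$. By Lemma 4.1(b), each of its probes has $\sum_s\Delta(x_s,c)\le2n\eta+n\varepsilon$. By (6), neither is aborted. Since $D(c,u)\le\varepsilon/2$, the vector $u$ is accepted.

By (5), every point of $\frac38M$ lies in $6K$, and so differs from some $u\in U$ by an element of $\frac1{48}K\subset\frac18M$. This $u$ lies in $\frac12M$ and is accepted. Hence $\frac38M\subset K'+\frac18M$. Comparing support functions gives $\frac14M\subset K'$, which proves (4).

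Thirdly, we bound the regret of one cell, finished or not. Apply (6) just before the last run of a probe, and note that one gap is at most $16\le n\eta$. The probe's total gap at $c$ is then at most $2n\varepsilon+4n\eta\le3n\varepsilon$. Each call at $c$ has total gap at most $n\eta$, and at most one such call is incomplete. So the first $t$ runs of the cell have total gap at most $3Jn\varepsilon+t\eta$ at $c$.

These runs are made at market prices in $c+\frac1{24}K\subset c+M$. By Lemma 4.1(b), their regret is at most
$$6Jn_j\varepsilon_j+2t\varepsilon_j.\tag{7}$$

Finally, we count cells. The territory of a finished cell contains its claim, because $\frac16K\subset K'$. The center of a new level-$j$ cell therefore lies outside the claims of all earlier level-$j$ cells. This has two consequences.

* By (5), the centers are $\frac1{288}$-separated. By Lemma 4.1(d), there are at most $865^kN_{\varepsilon_j}(\Pi)$ of them.
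* The children of one parent lie in a translate of $\frac14K$ and are more than $\frac1{24}$ apart in the norm of $K$. A parent thus has at most $13^k$ children.

For $j\le L$, use the first count and bound (7) by $8\Lambda_j\varepsilon_j$. This gives the sum in (3).

For $j>L$, let $T_j$ be the number of runs made at level $j$. At most $T_{j-1}/\Lambda_{j-1}$ cells of level $j-1$ are finished, so there are at most $T_{j-1}/(Jn_j)$ cells of level $j$. By (7), these levels contribute at most
$$\sum_{j>L}(6T_{j-1}+2T_j)\varepsilon_j\le8T\varepsilon_{L+1}=4T\varepsilon_L.\qquad\square$$

### 4.3 Extending the Analysis to Gradually Moving Prices

For $0\le i\le k$, define
$$\kappa_i=1-2^{-i}+(k-i)2^{-i-1},\qquad N^*(\varepsilon,V)=\min_{0\le i\le k}V^{1-2^{-i}}\varepsilon^{-\kappa_i}.$$
In particular, $\kappa_0=k/2$ and $\kappa_k=1-2^{-k}$. We bound $N_\varepsilon$ by $N^*$ using a smooth approximation of $-v$, constructed in Appendix B. Write $\|\cdot\|_K$ for the norm with unit ball $K$.

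**Lemma 4.3.** *Let $v$ be concave and 1-Lipschitz on $3B$, and let $0<\varepsilon\le1$. There is a smooth, convex, 1-Lipschitz function $\psi$ on $3B$ such that $|\psi+v|\le C\varepsilon\log(2k/\varepsilon)$ and*
$$u^\top\nabla^2\psi(\pi)u\ge\frac{\varepsilon}{576k}\|u\|^2_{M_\varepsilon(\pi)}\qquad(\pi\in2B,\ u\in\mathbb R^k).$$

**Theorem 4.4.** *Let $V\ge1$ and $0<\varepsilon\le1$. If $\Pi$ is the set of prices in a sequence with movement at most $V$, then $N_\varepsilon(\Pi)\le C_kN^*(\varepsilon,V)$.*

*Proof.* Take the $\frac12$-separated sequence $(q_a)$ of Lemma 4.1(d). We bound its length. Put $K_a=M_\varepsilon(q_a)\cap\sqrt\varepsilon B$ and $\Psi=\psi+\frac12|\cdot|^2$. The sets $q_a+\frac1{20}K_a$ are disjoint subsets of $2B$, on which $|\nabla\Psi|\le3$. Lemmas 4.1(c) and 4.3 give
$$u^\top\nabla^2\Psi(\pi)u\ge c_k\varepsilon\|u\|_{K_a}^2\qquad\text{for }\pi\in q_a+\tfrac1{20}K_a.\tag{8}$$

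First, we sort the bodies $K_a$ by orientation and size. Start with $E_k=\mathbb R^k$. For $j=k,\dots,1$, choose $u^j\in K_a\cap E_j$ of largest sup norm, and call that norm $\mu_j$. Choose a *pivot* coordinate at which it is attained. Let $E_{j-1}$ be the subspace of $E_j$ on which this coordinate vanishes. Then
$$\varepsilon/2\le\mu_1\le\dots\le\mu_k\le\sqrt\varepsilon.$$
Let $b_j$ be the power of two with $\varepsilon b_j/2<\mu_j\le\varepsilon b_j$. Put $P_j=b_1\cdots b_j$ and $P_0=1$. Among parallel sections of a symmetric convex body, the central one is largest. Therefore
$$\mathrm{vol}_j(K_a\cap E_j)\le\prod_{l\le j}2\mu_l\le(2\varepsilon)^jP_j.\tag{9}$$
A *class* consists of the indices $a$ that share the flag $(E_j)$ and the vector $(b_j)$. There are $k!$ possible flags.

Secondly, we show that any translate $F$ of $E_j$ meets at most $C_kP_j$ of the sets $q_a+\frac1{40}K_a$ in a class. For $j=0$ this follows from disjointness. Let $j\ge1$. For each set that $F$ meets, choose a common point $w_a$ and put
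$$S_a=w_a+\tfrac1{40}(K_a\cap E_j)\subset F\cap\big(q_a+\tfrac1{20}K_a\big).$$
Let $Q$ be the Hessian of the restriction of $\Psi$ to $F$. At each point of $S_a$, (8) places the ellipsoid $\{u\in E_j:u^\top Qu\le c_k\varepsilon\}$ inside $K_a\cap E_j$. Hence $\det Q\ge c_k'\varepsilon^j/\mathrm{vol}_j(K_a\cap E_j)^2$. With (9), this gives
$$\int_{S_a}\det Q\ge c_k''/P_j.$$
The gradient of the restriction is injective, and maps $F\cap2B$ into a ball of radius 3. By change of variables, $\int_{F\cap2B}\det Q\le6^j$. The claim follows because the $S_a$ are disjoint.

Thirdly, we use the path. Fix a class and $1\le j\le k$, and let $\rho=\varepsilon b_j/(80\cdot2^k)$. Since $\rho\le1\le V$, the set $\Pi$ is covered by at most $2V/\rho$ balls of radius $\rho$.

Suppose that $q_a$ lies in such a ball, with center $o$. Remove the pivot coordinates of $o-q_a$ in turn, by subtracting multiples $t_lu^l$ for $l=k,\dots,j$. Each step at most doubles the sup norm, so
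$$\sum_l|t_l|\le2^k\rho/\mu_j\le\tfrac1{40}.$$
The remainder lies in $E_{j-1}$. Thus $o+E_{j-1}$ meets $q_a+\frac1{40}K_a$. By the second step, the ball contains at most $C_kP_{j-1}$ members of the class. Applying the second step also to $F=\mathbb R^k$, we find that the class has at most $C_k\min_{0\le j\le k}R_j$ members, where
$$R_0=P_k,\qquad R_j=\frac V\varepsilon\cdot\frac{P_{j-1}}{b_j}=\frac V\varepsilon\cdot\frac{P_{j-1}^2}{P_j}\quad(1\le j\le k).$$

Finally, we sum over classes. Fix $i$. The following weighted geometric mean of $R_0,\dots,R_i$ telescopes:
$$\Gamma=R_0^{2^{-i}}\prod_{j=1}^iR_j^{2^{-j}}=(V/\varepsilon)^{1-2^{-i}}(b_{i+1}\cdots b_k)^{2^{-i}}.\tag{10}$$
Fix the flag and $b_{i+1},\dots,b_k$, which fixes $\Gamma$. Put $R=\min_{0\le j\le i}R_j\le\Gamma$. If $R\ge2^{-t}\Gamma$, then (10) forces each of $R_1,\dots,R_i$ into $[2^{-t}\Gamma,\,2^{2^it}\Gamma]$. These numbers lie in $(V/\varepsilon)2^{\mathbb Z}$ and determine $b_1,\dots,b_i$. So at most $(t+2^it+1)^i$ classes have $R\ge2^{-t}\Gamma$. The sum of $R$ over the classes under consideration is therefore at most
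$$\Gamma\sum_{t\ge1}2^{1-t}(t+2^it+1)^i\le C_k\Gamma.$$
It remains to sum (10) over the powers of two $b_{i+1},\dots,b_k\le2\varepsilon^{-1/2}$, and over the flags. These geometric sums give $C_kV^{1-2^{-i}}\varepsilon^{-\kappa_i}$. Minimize over $i$. $\square$

For $m\ge2$, define
$$\varepsilon^*_m(T,V)=\min_{0\le i\le k}\left(\frac{V^{1-2^{-i}}}{T}\right)^{1/(m+\kappa_i)}.\tag{11}$$
At $V=1$ this equals $T^{-1/(m+1-2^{-k})}$. At $V=2T$, which allows every price sequence, it equals $T^{-1/(m+k/2)}$.

**Theorem 4.5.** *Suppose that $n(\eta)\le A\eta^{-m}$ for $1/T\le\eta\le1$, and that the prices have movement at most $V$, where $V\ge1$. With probability at least $1-3T\delta$, and without knowing $V$, Surveyor satisfies*
$$\mathrm{Reg}_T\le C_k\,T\,\varepsilon^*_m(T/A,V).$$

*Proof.* Let $\varepsilon=\varepsilon^*_m(T/A,V)\ge1/T$, and let $i$ attain the minimum. If $64\varepsilon>1$, use $\mathrm{Reg}_T\le16T$. Otherwise choose $L\ge1$ with $64\varepsilon\le\varepsilon_L<128\varepsilon$. By Theorem 4.4, the sum in (3) is dominated by a geometric series. It is at most
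$$C_kAV^{1-2^{-i}}\varepsilon^{1-m-\kappa_i}=C_kT\varepsilon.\qquad\square$$

## 5 OPTIMALITY OF SURVEYOR

### 5.1 A Family of Hard Jobs

A configuration is now a pair $x=(y,s)$. The vector $y\in B$ describes resources. The vector $s$ lies in the probability simplex of $\mathbb R^H$, $H\ge2$, and describes a software setting that does not affect the price. The best setting depends on the resources in an unknown way. All configurations are admissible.

Let $G$ be convex on $B$, let $a_1,\dots,a_N$ be affine, and let $0<\gamma\le1/2$. Put $e_i=G-a_i$, and suppose that
$$e_i\ge0,\qquad e_i+e_j\ge2\gamma\quad(i\ne j)\qquad\text{on }B.\tag{12}$$
For $\theta\in\{1,\dots,H\}^N$, define the convex function
$$G_\theta(y,s)=\max\Big\{G(y),\ \max_i\big[a_i(y)+\gamma(1-s_{\theta_i})\big]\Big\}.$$
A run reveals $G_\theta(y,s)$ plus standard Gaussian noise.

The *caps* $\{y:e_i(y)<\gamma\}$ are disjoint, and the $i$th term can exceed $G$ only in the $i$th cap. Consequently
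$$G\le G_\theta\le G+\gamma,\quad\text{and each }y\text{ has a vertex }s\text{ with }G_\theta(y,s)=G(y).\tag{13}$$

We will use losses that increase with $G_\theta$ and depend on $s$ in no other way. Such jobs are easy at a fixed price. Choose the $y$ that is optimal for the known function $G$, and run UCB on the $H$ vertices. By (13), one vertex has gap zero. The standard high-probability bound for UCB [2] gives a tuner with
$$n(\eta)=O\big(H\eta^{-2}\log(H/(\eta\delta))\big).\tag{14}$$

**Lemma 5.1.** *If $T\le NH/(8\gamma^2)$, there is a nondecreasing sequence of indices $i_1,\dots,i_T$ such that every algorithm has, for some $\theta$,*
$$\mathbb E\sum_{t=1}^T\big[G_\theta(y_t,s_t)-a_{i_t}(y_t)\big]\ge\gamma T/32.$$

The proof is in Appendix C. The algorithm may know everything except $\theta$, including the whole sequence.

### 5.2 Optimality near Every Value Function

**Theorem 5.2.** *Let $v$ be concave and 1-Lipschitz on $3B$, let $\Pi\subset B$ be finite and nonempty, and let $0<\varepsilon\le1$ and $H\ge2$. Put $T_0=\lfloor N_\varepsilon(\Pi)H/\varepsilon^2\rfloor$. There is a family of instances, convex in the configuration and affine in the price, with the following properties.*

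1. *They share one value function, which is within $C\varepsilon\log(2k/\varepsilon)$ of $v$, and they admit a tuner with budget (14).*
2. *For every $T\le T_0$, some price sequence in $\Pi$ forces every algorithm to have expected regret at least $\varepsilon T/(Ck)$ on some member.*
3. *At $T=T_0$, on every member and for all prices in $\Pi$, Surveyor has regret at most $C_k\varepsilon T\log(H/(\varepsilon\delta))$ with probability at least $1-3T\delta$.*

*Proof.* Take $\psi$ from Lemma 4.3 and a $\frac12$-separated sequence $q_1,\dots,q_N$ with $N\ge N_\varepsilon(\Pi)$. For $i<j$, write $q_j=q_i+Su$, where $\|u\|_{M_\varepsilon(q_i)}=\frac14$ and $S>2$. Let $\phi(t)=\psi(q_i+tu)$.

For $0\le t\le1$, Lemma 4.1(c) gives $\|u\|_{M_\varepsilon(q_i+tu)}\ge\frac1{12}$, so $\phi''(t)\ge\varepsilon/(576\cdot144k)$. With $\gamma=\varepsilon/(4\cdot10^5k)$, we obtain
$$\psi(q_i)+\psi(q_j)-2\psi\Big(\frac{q_i+q_j}2\Big)=\int_0^S\min(t,S-t)\phi''(t)\,dt\ge2\gamma.\tag{15}$$
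Set
$$G(y)=\max_{\pi\in3B}\big[\langle\pi,y\rangle-\psi(\pi)\big],\qquad a_i(y)=\langle q_i,y\rangle-\psi(q_i),\qquad \ell=G_\theta(y,s)-\langle\pi,y\rangle.$$
Evaluating the maximand at $q_i$ and at $(q_i+q_j)/2$, and using (15), proves (12). By (13) and convex duality, the value function is $-\psi$. All gaps are at most $12+\gamma$, since $G$ is 3-Lipschitz. This gives property 1.

The gap at price $q_i$ is $G_\theta-a_i$. Since $8\gamma^2\le\varepsilon^2$, Lemma 5.1 gives property 2.

For property 3, put $\varepsilon'=\varepsilon+4\sup|\psi+v|$. At every accuracy at least $\varepsilon'$, the regions of $-\psi$ contain the regions $M_\varepsilon$ of $v$. Their covering numbers are thus at most $N_\varepsilon(\Pi)$. If $\varepsilon'\le1$, apply (3) and (14) with $\varepsilon'\le\varepsilon_L<2\varepsilon'$. Otherwise use $\mathrm{Reg}_T\le16T$. $\square$

### 5.3 Optimality for Every Amount of Price Movement

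**Theorem 5.3.** *Let $m\ge2$, $V\ge1$ and $T\ge1$. There is a family of instances of the form (1) that admits a tuner with $n(\eta)\le C_m\eta^{-m}\log(1/(\eta\delta))$, and a price sequence with movement at most $V$, such that every algorithm satisfies*
$$\mathbb E\,\mathrm{Reg}_T\ge\frac{T\varepsilon_m^*(T,V)}{4608\,k\,2^k}$$
*on some member. For $m=2$, the family lies in the concave-throughput class of Section 6 with $d=k+1$.*

*Proof.* Let $\varepsilon=\varepsilon_m^*(T,V)\le1$. By (11), $T\le N^*(\varepsilon,V)\varepsilon^{-m}$.

First, we build a short path through many prices. For $b\ge1$, put
$$b_j=\min\big(b^{2^{j-1}},\varepsilon^{-1/2}\big),\qquad P_j=b_1\cdots b_j.$$
Then $b_j\le bP_{j-1}$ for every $j$. By continuity, we can choose $b$ so that $\varepsilon bP_k=V$. If exactly $i$ of the $b_j$ are below $\varepsilon^{-1/2}$, then $P_k=b^{2^i-1}\varepsilon^{-(k-i)/2}$. Eliminating $b$ gives
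$$P_k=V^{1-2^{-i}}\varepsilon^{-\kappa_i}\ge N^*(\varepsilon,V).$$

Consider the grid whose $j$th coordinate takes the values $l\varepsilon b_j/\sqrt k$, for integers $0\le l<b_j$. It lies in $B$ and has between $P_k$ and $2^kP_k$ points. Traverse it by back-and-forth sweeps, with coordinate 1 changing fastest. There are at most $2^kP_k/P_{j-1}$ steps in direction $j$, each of length at most $\varepsilon b_j$. The total length is at most $k2^k\varepsilon bP_k=k2^kV$. Some portion of length at most $V$ therefore visits points $q_1,\dots,q_N$ in order, with $N\ge N^*(\varepsilon,V)/(k2^k)$.

Secondly, we make these prices need different resources. Put
$$h(\pi)=\sum_{j=1}^k\ \max_{|t|\le1/\sqrt k}\big(t\pi_j-\varepsilon b_j^2t^2/2\big).$$
This function is convex, differentiable, nonnegative and 1-Lipschitz, with $h(0)=0$. On the convex hull of the grid it equals $\sum_j\pi_j^2/(2\varepsilon b_j^2)$. Hence, for $i\ne j$,
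$$h(q_i)+h(q_j)-2h\big((q_i+q_j)/2\big)\ge\varepsilon/(4k).\tag{16}$$

Following the classical duality between cost and production functions, define
$$w=1-h/6,\qquad p_\pi(y)=1-\langle\pi,y\rangle/6,\qquad f_0(y)=\min_{\pi\in3B}\frac{p_\pi(y)}{w(\pi)}.$$
Then $w,f_0\in[\frac12,1]$ and $p\in[\frac12,\frac32]$, and $f_0$ is concave. Take $G=-f_0$ and $a_i=-p_{q_i}/w(q_i)$, so that $e_i\ge0$. For $i\ne j$ and $\bar q=(q_i+q_j)/2$, we have $p_{\bar q}\ge f_0w(\bar q)$. By (16),
$$e_i+e_j\ge w(q_i)e_i+w(q_j)e_j=2p_{\bar q}-f_0\big(w(q_i)+w(q_j)\big)\ge\frac{\varepsilon}{48k}.$$
So (12) holds with $\gamma=\varepsilon/(96k2^k)$. Let $H=\lceil2\varepsilon^{2-m}\rceil$, and use the loss (1) with the concave throughput $f=-G_\theta\in[0,1]$.

Thirdly, we bound the regret. The tangent plane of $w$ at $q_i$ is $\alpha-\langle\nabla h(q_i),\cdot\rangle/6$, where $\alpha\ge w(0)=1$. At $y=\nabla h(q_i)/\alpha\in B$, the minimum defining $f_0$ is therefore attained at $q_i$. By (13), the optimal loss at $q_i$ is $-1/w(q_i)$. The gap there is
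$$(G_\theta-a_i)/p_{q_i}\ge\tfrac23(G_\theta-a_i).$$
Moreover, $NH/(8\gamma^2)\ge N^*(\varepsilon,V)\varepsilon^{-m}\ge T$. Lemma 5.1 gives expected regret at least $\gamma T/48$. Its indices are nondecreasing, so the prices $q_{i_t}$ have movement at most $V$.

Finally, we check the tuner of Section 5.1. All its vertices have gap at most $2\gamma\le\varepsilon$, so (2) is automatic for $\eta\ge\varepsilon$. For $\eta<\varepsilon$ we have $H\le3\eta^{2-m}$, and (14) gives the stated budget. $\square$

## 6 APPLICATION TO THROUGHPUT PER DOLLAR

We now consider Accordia's objective (1) for jobs with diminishing returns. In the *concave-throughput class*, the configurations form a convex body $\mathcal X\subset\mathbb R^d$ and are all admissible. The unknown $f:\mathcal X\to[0,1]$ is concave and is observed with standard Gaussian noise. The known price $p_\pi(x)$ is affine in each argument separately, with values in $[\frac12,\frac32]$ on $3B\times\mathcal X$.

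**Corollary 6.1.** *Fix $k$ and $d\ge k+1$. For $V\ge1$, the minimax expected regret over this class and all price sequences with movement at most $V$ is*
$$\tilde\Theta\big(T\varepsilon_2^*(T,V)\big).$$
*This is $\tilde\Theta\big(T^{(2-2^{-k})/(3-2^{-k})}\big)$ for $V=1$, and $\tilde\Theta\big(T^{(k+2)/(k+4)}\big)$ for arbitrary prices. The upper bound is polynomial in $d$.*

*Proof.* Fix $z$ and apply the Charnes–Cooper change of variables $(t,\xi)=(1,x)/p_z(x)$ [10]. The image of $\mathcal X$ is a hyperplane section of the cone over $\mathcal X$, and so is a $d$-dimensional convex body. On it, $f(x)/p_z(x)=tf(\xi/t)$ is concave and bounded by 2.

Fokkema et al. [14, Theorem 2] give an algorithm for any convex loss from a $d$-dimensional convex body to $[0,1]$, observed with sub-Gaussian noise. With probability at least $1-\delta$, its regret over $n$ rounds is at most $d^{3/2}\sqrt n\,\mathrm{polylog}(n,d,1/\delta)$. After rescaling, this is a tuner with $n(\eta)=\tilde O(d^3\eta^{-2})$. Theorem 4.5 with $\delta=1/(2T^2)$ gives the upper bound.

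Theorem 5.3 with $m=2$ has $H=2$ and gives the lower bound for $d=k+1$. For larger $d$, add coordinates that have no effect. $\square$

## 7 CONCLUSION

For stationary jobs with losses concave in price, the worst-case overhead of moving prices is a covering number of the price path, measured in the geometry of the value function. Arbitrary prices each add one half to the tuner's exponent $m$. Prices with bounded total movement together add $1-2^{-k}$.

The lower bounds concern reductions and the families constructed above. Particular models, such as a small finite catalog, can have a smaller overhead. Surveyor preserves a tuner's deadline guarantee but does not create one. Its constants are large and grow rapidly with $k$, and we count runs rather than computation. A practical implementation would need further work.

## A PROOF OF LEMMA 4.1

(a) The function $D(\pi,\cdot)$ is even and convex, and $0\le D(\pi,u)\le2|u|$. All the assertions follow.

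(b) Concavity of $\ell(x,\cdot)$ gives, whenever $z\pm u\in3B$,
$$\Delta(x,z+u)+\Delta(x,z-u)\le2\Delta(x,z)+D(z,u).$$
Gaps are nonnegative, so $z=\pi$ gives the first claim. For the second, take $z=\pi+u$ and use
$$D(\pi+u,u)\le D(\pi+u,u)+2D(\pi,u)+D(\pi-u,u)=D(\pi,2u)\le\varepsilon.$$

(c) Subtract from $-v$ a supporting affine function at $\pi$. The result $h$ is convex and nonnegative, with $h(\pi)=0$, and $h(\pi+u)+h(\pi-u)\le\varepsilon$ for $u\in M$. Write $w=tw'$ with $w'\in M$ and $0<t<1$. For $u\in M$,
$$\pi+w\pm(1-t)u=(1-t)(\pi\pm u)+t(\pi+w').$$
Convexity gives $D(\pi+w,(1-t)u)\le(1-t)\varepsilon+2t\varepsilon$. Hence $\frac{1-t}{1+t}M\subset M_\varepsilon(\pi+w)$.

The case $t=\frac12$ is the first claim. If $w\in\frac14M$, the case $t=\frac14$ gives $-w\in\frac5{12}M_\varepsilon(\pi+w)$. The first claim, applied at $\pi+w$, then gives the second.

(d) Consider the members of the sequence in one covering set $\pi+\frac12M_\varepsilon(\pi)$. By (c), they are more than $\lambda/3$ apart in the norm of $M_\varepsilon(\pi)$. Comparing volumes bounds their number by $(1+3/\lambda)^k$.

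Repeatedly choosing an uncovered point of $\Pi$ produces a $\frac12$-separated sequence whose half-regions cover $\Pi$. Its length is at least $N_\varepsilon(\Pi)$. Suppose that two of its $\frac1{20}$-regions, with indices $a<b$, share a point $z$. By (c), $M_\varepsilon(q_b)\subset3M_\varepsilon(z)\subset9M_\varepsilon(q_a)$. Then $q_b-q_a\in\frac{1+9}{20}M_\varepsilon(q_a)$, which contradicts separation. $\square$

## B PROOF OF LEMMA 4.3

After subtracting a constant, let $h=-v$ satisfy $h(0)=0$. Put $h^*(y)=\max_{\pi\in3B}[\langle\pi,y\rangle-h(\pi)]$. Since $h$ is convex and 1-Lipschitz, $h(\pi)=\max_{y\in B}[\langle\pi,y\rangle-h^*(y)]$ on $3B$. With $\tau=\varepsilon/(k+1)$ and $y$ uniform on $B$, define
$$\psi_0(\pi)=\tau\log\mathbb E_y\exp\frac{\langle\pi,y\rangle-h^*(y)}\tau,\qquad \psi(\pi)=\Big(1-\frac\varepsilon2\Big)\psi_0(\pi)+\frac\varepsilon{12}|\pi|^2.$$

Fix $\pi$ and let $\varphi(y)=h(\pi)-\langle\pi,y\rangle+h^*(y)$. This function is convex, nonnegative and 6-Lipschitz on $B$, and vanishes at some $y_0$. Let $\nu$ be the probability measure on $B$ with density proportional to $e^{-\varphi/\tau}$. Then $\nabla\psi_0(\pi)$ is the mean of $\nu$, and $\nabla^2\psi_0(\pi)=\mathrm{Cov}(\nu)/\tau$. So $\psi$ is smooth, convex and 1-Lipschitz on $3B$.

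On $(1-\tau)y_0+\tau B$ we have $\varphi\le12\tau$. Hence
$$h-12\tau-k\tau\log(1/\tau)\le\psi_0\le h,$$
which gives the approximation bound.

Now let $\pi\in2B$ and $u\ne0$. Put $S=\{y\in B:\varphi(y)\le\varepsilon\}$ and $W=\max_{y,y'\in S}\langle u,y-y'\rangle$. We claim that
$$\|u\|_{M_\varepsilon(\pi)}\le\max(|u|,W/\varepsilon).\tag{17}$$
By homogeneity, assume that the right side equals 1. Let $W_\pm=\max_{y\in S}\pm\langle u,y-y_0\rangle\ge0$, so that $W_++W_-=W\le\varepsilon$. If $\varphi(y)=t\varepsilon$ with $t>1$, then $y_0+(y-y_0)/t\in S$, and so $\pm\langle u,y-y_0\rangle\le tW_\pm\le\varphi(y)$. Therefore
$$h(\pi\pm u)-h(\pi)\mp\langle u,y_0\rangle=\max_{y\in B}\big[\pm\langle u,y-y_0\rangle-\varphi(y)\big]\le W_\pm.$$
Adding the two inequalities gives $D(\pi,u)\le\varepsilon$, which proves (17).

Let $\xi(y)=\langle u,y-\nabla\psi_0(\pi)\rangle$, and let $\sigma^2$ be its variance under $\nu$. The set $Z=\{y\in B:|\xi(y)|\le2\sigma\}$ has mass at least $3/4$. Fix $y_1\in S$, and put $\alpha=1/(k+1)$ and $F(y)=(1-\alpha)y+\alpha y_1$. Convexity gives $\varphi(F(y))\le\varphi(y)+\tau$, so
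$$\nu(F(Z))\ge(1-\alpha)^ke^{-1}\nu(Z)\ge\tfrac34e^{-2}>\tfrac1{16}.$$
By Chebyshev's inequality, some $y\in Z$ has $|\xi(F(y))|\le4\sigma$. Thus $\alpha|\xi(y_1)|\le6\sigma$. As $y_1$ was arbitrary, $W\le12(k+1)\sigma$. Consequently
$$u^\top\nabla^2\psi(\pi)u\ge\frac{\sigma^2}{2\tau}+\frac\varepsilon6|u|^2\ge\frac{W^2}{288(k+1)\varepsilon}+\frac\varepsilon6|u|^2.$$
The Hessian bound follows from (17) and $k+1\le2k$. $\square$

## C PROOF OF LEMMA 5.1

We apply the usual bandit change of measure [6, 16] to each cap. Let $N'=\min(N,T)$ and $\beta=\lfloor T/N'\rfloor$. Then $\beta N'\ge T/2$ and $\beta\le H/(8\gamma^2)$. Use each index $1,\dots,N'$ for $\beta$ consecutive rounds, and then repeat the last index. All summands are nonnegative, so we consider only the first $\beta N'$ rounds.

A *foreign visit* to cap $i$ is a round in which $y_t$ lies in that cap and $i_t\ne i$. Define
$$L_i=\sum_{t:\,i_t=i}(1-s_{t,\theta_i})+\#\{\text{foreign visits to cap }i\}.$$
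The summand of round $t$ is at least $\gamma(1-s_{t,\theta_{i_t}})$. By (12), it is also at least $\gamma$ if the round is a foreign visit. A round visits at most one cap, so the sum in the lemma is at least $\frac\gamma2\sum_{i\le N'}L_i$.

Draw $\theta$ uniformly. Fix $i$ and condition on the other coordinates. Stop the interaction at the $\beta$th foreign visit to cap $i$, if there is one. The stopped history contains at most $2\beta$ runs in that cap. Let $\mathbb P_\lambda$ be its law when $\theta_i=\lambda$. Let $\mathbb P_0$ be its law when $s_{\theta_i}$ is replaced by 0 in the $i$th term of $G_\theta$.

Under these two laws, the mean observations agree outside cap $i$ and differ by at most $\gamma s_\lambda$ inside it. Since $\sum_\lambda s_\lambda^2\le1$, the chain rule gives
$$\sum_{\lambda=1}^H\mathrm{KL}(\mathbb P_0\|\mathbb P_\lambda)\le\gamma^2\beta.$$

Let $\mathcal E_\lambda$ be the event that cap $i$ receives fewer than $\beta$ foreign visits and $\sum_{t:\,i_t=i}s_{t,\lambda}>\beta/2$. These events are disjoint and are determined by the stopped history. By the inequalities of Pinsker and Jensen,
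$$\frac1H\sum_{\lambda=1}^H\mathbb P_\lambda(\mathcal E_\lambda)\le\frac1H+\sqrt{\frac{\gamma^2\beta}{2H}}\le\frac34.$$
Outside $\mathcal E_{\theta_i}$ we have $L_i\ge\beta/2$. Hence $\mathbb E L_i\ge\beta/8$. Averaged over $\theta$, the expected sum is at least $\gamma\beta N'/16\ge\gamma T/32$, so some $\theta$ attains this bound. $\square$
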